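\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kmin}{\mathcal{K}_{\min}}
\newcommand{\oneC}{C_1^n}
\newcommand{\oneCv}{C_1^n(v)}

\begin{document}

\title{1-convex extensions of minimal incomplete games:\\ a corrected description with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimal incomplete game specifies only the worth of each of its $n$ players and the worth of the grand coalition. Bok and \v{C}ern\'{y} (arXiv:2107.04679) asked two questions about such games, and we return to both.

First, which 1-convex games agree with the given data? Their main theorem describes these extensions by $n$ extreme games and a family of extreme rays. As stated, it is false whenever $n\geq 3$ and the grand coalition is worth more than the sum of the singletons, because one extreme game is missing. We prove the corrected description for all extendable minimal incomplete games with $n\geq3$; the case $n\leq 2$ is trivial. The proof consists of one substitution and a dimension count. It also gives the extendability criterion and the upper game.

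Second, how should the players be paid? We show by symmetry that their conclusion survives the correction: at the centre of gravity of the extreme games, the $\tau$-value, the nucleolus and the Shapley value all equal the average value.
\end{abstract}

\tableofcontents

\section{Introduction}

A cooperative game assigns a worth to exponentially many coalitions, and in applications many of these numbers are uncertain or unavailable. Models of such uncertainty are surveyed by Grabisch and Lorenzini~\cite{GL}. In the model of incomplete games, some of the numbers are simply omitted, and one studies all completions that have a prescribed property.

The model goes back to Willson~\cite{Willson}. Masuya and Inuiguchi~\cite{MI} studied superadditive completions of \emph{minimal} incomplete games, in which only the singletons and the grand coalition have a known worth. Bok and \v{C}ern\'{y}~\cite{BC} took up the same problem for 1-convex games, a class treated by Driessen~\cite{Driessen} and reviewed by Dehez~\cite{Dehez}. Their main theorem~\cite[Theorem~14]{BC} lists the extreme games and extreme rays of the set of 1-convex extensions, and their \emph{average value} is built from this list. \v{C}ern\'{y}~\cite[Theorem~14]{Cerny} later quoted the theorem and used it to approximate solution concepts.

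That theorem cannot be proved as stated, since its list of extreme games is in general incomplete. We correct the list and prove the corrected theorem by a much shorter argument. All references to~\cite{BC} concern the arXiv version; we have not compared it with the journal text.

\subsection{Our results and structure of the paper}

Write $\Delta=v(N)-\sum_{i\in N}v(i)$ for a minimal incomplete game $v$ on a set $N$ of $n$ players.

\begin{itemize}
\item Section~\ref{sec:motivation} compares the argument with earlier work, and Section~\ref{sec:prelim} fixes the definitions.
\item Section~\ref{sec:minimal} disposes of the case $n\leq2$ and proves the following for $n\geq 3$.
\begin{itemize}
\item A 1-convex extension exists exactly when $\Delta\geq0$. For $\Delta>0$ the set of these extensions has $n+1$ extreme games and $2^n-2n-2$ extreme rays (Theorem~\ref{thm:main}). The upper game follows at once (Corollary~\ref{cor:upper}).
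\item For $\Delta\geq0$, the set given in~\cite[Theorem~14]{BC} consists of the 1-convex extensions whose upper vector is efficient. It contains all 1-convex extensions if and only if $\Delta=0$ (Corollary~\ref{cor:face}).
\item For $\Delta\geq0$, the average and conic versions of the $\tau$-value, the nucleolus and the Shapley value pay $v(i)+\Delta/n$ to player $i$, whether or not the additional extreme game is included (Theorem~\ref{thm:values}).
\end{itemize}
\item Section~\ref{sec:conclusion} contains closing remarks.
\end{itemize}

\section{Motivation}\label{sec:motivation}

\paragraph{A shorter route.} The only earlier argument for the description that we know of is the one in~\cite[Subsection~4.1]{BC}. It first settles extendability and computes the upper game by linear programming duality. It then uses perturbations to show that certain games are extreme, and further perturbations to exclude all others. Finally, it analyses the recession cone and applies the decomposition theorem for polyhedra. We replace all these steps by one observation: the singleton values of a game, together with the slacks of the non-trivial 1-convexity inequalities, form a system of linear coordinates. In these coordinates, the 1-convex extensions form the product of a simplex and an orthant. No result of~\cite{BC} is used.

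\paragraph{Related ideas.} The slacks are differences of values of the gap function, which is the classical tool for 1-convexity~\cite{Driessen}. Driessen, Khmelnitskaya and Sales~\cite{DKS} expanded arbitrary games in a basis of 1-concave games (the negatives of 1-convex games), so the idea of using such a basis is not new. The games $r_1,\dots,r_n$ and $e_T$ below underlie the description in~\cite{BC}; see also~\cite[equations~(9)--(12)]{Cerny}. They are also among the extreme rays of the cone of zero-normalised balanced games, found by Garc\'{i}a-Segador, Grabisch and Miranda~\cite[Theorem~3]{GGM}, whose notation $r_i$ we borrow. The symmetry argument of Subsection~\ref{subsec:values} is standard and appears in the axiomatisation~\cite[Theorem~20]{BC}. We apply it directly to the three values, which avoids computing them one by one.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N=\{1,\dots,n\}$. We abbreviate $\{i\}$ to $i$ and $|S|$ to $s$, and we put $z(S)=\sum_{i\in S}z_i$ for $z\in\R^n$.

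\subsection{Convex sets}\label{subsec:convex}

A point of a polyhedron $P$ is \emph{extreme} if it is not the midpoint of two distinct points of $P$. The \emph{extreme rays} of $P$ are those of its recession cone $\{d\mid P+\lambda d\subseteq P\text{ for all }\lambda\geq0\}$. An affine bijection preserves extreme points, and its linear part preserves extreme rays.

We need only one polyhedron. For $\Delta\geq0$ and a finite set $E$, let
\[
P_\Delta\coloneqq\Big\{(x,\beta)\in\R^{n+1}\times\R^E \;\Big|\; x\geq0,\ \beta\geq0,\ x_0+\dots+x_n=\Delta\Big\}.
\]
This is the product of a simplex (a point if $\Delta=0$) and an orthant. Its extreme points are the pairs $(x,0)$ in which $x$ is $\Delta$ times a standard unit vector. Its extreme rays are the non-negative coordinate half-axes of $\beta$.

\subsection{Classical cooperative games}

A \emph{game} is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. Games form a vector space $\Gamma^n$ of dimension $2^n-1$. We identify $z\in\R^n$ with the \emph{additive} game $S\mapsto z(S)$, and call a game \emph{symmetric} if its value at $S$ depends only on $s$. The \emph{upper vector} and the \emph{gap function} of $w$ are
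\[
b^w_i\coloneqq w(N)-w(N\setminus i),\qquad g^w(S)\coloneqq b^w(S)-w(S).
\]
The superscript is dropped when $w$ is understood.

\begin{definition}
A game $w$ is \emph{1-convex} if $b(N)\geq w(N)$ and $w(S)\leq w(N)-b(N\setminus S)$ for every non-empty $S\subseteq N$. These games form the class $\oneC$.
\end{definition}

The slack of the first inequality is $g(N)$, and the slack of the inequality for $S$ is
\begin{equation}\label{eq:slack}
\sigma_S\coloneqq w(N)-b(N\setminus S)-w(S)=b(S)-g(N)-w(S).
\end{equation}
By the definition of $b$, every game has $\sigma_S=0$ for $s\geq n-1$.

\paragraph{The $\tau$-value.} Put $a_i\coloneqq b_i-\min_{S\ni i}g(S)$. If $a\leq b$ and $a(N)\leq w(N)\leq b(N)$, then $\tau(w)$ is the unique point $y$ of the segment $[a,b]$ with $y(N)=w(N)$~\cite{Tijs}. A 1-convex game has $g(S)\geq g(N)\geq0$ for $S\neq\emptyset$, so $a_i=b_i-g(N)$. Hence its $\tau$-value is defined and is given by the well-known formula
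\begin{equation}\label{eq:tau}
\tau_i(w)=b_i-g(N)/n.
\end{equation}

\paragraph{The nucleolus.} An \emph{imputation} is a vector $y$ with $y(N)=w(N)$ and $y_i\geq w(i)$ for all $i$. If imputations exist, exactly one of them lexicographically minimises the non-increasingly ordered list of excesses $w(S)-y(S)$, $S\subseteq N$~\cite{Schmeidler}. It is the nucleolus $\eta(w)$.

\paragraph{The Shapley value.} The payoff $\phi_i(w)$ is the mean of $w(S\cup i)-w(S)$ over all orderings of $N$, where $S$ is the set of predecessors of $i$~\cite{Shapley}.

\subsection{Incomplete cooperative games}

\begin{definition}
An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. It is \emph{minimal} if $\K$ equals $\Kmin\coloneqq\{\emptyset,N\}\cup\{\{i\}\mid i\in N\}$. A \emph{$\oneC$-extension} of an incomplete game is a 1-convex game that agrees with $v$ on $\K$.
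\end{definition}

We write $\oneCv$ for the set of these extensions and call its extreme points \emph{extreme games}. The \emph{upper game} is $\overline v(S)\coloneqq\max\{w(S)\mid w\in\oneCv\}$, provided the maxima exist.

\section{Minimal incomplete games}\label{sec:minimal}

Fix a minimal incomplete game $(N,\Kmin,v)$. Let $m$ be the additive game with $m_i=v(i)$, so that $\Delta=v(N)-m(N)$.

If $n\leq2$, then $v$ is already complete, all its slacks $\sigma_S$ vanish, and $g^v(N)=\Delta$. Thus $\oneCv=\{v\}$ if $\Delta\geq0$, and $\oneCv=\emptyset$ otherwise. From now on, $n\geq3$.

\subsection{Description of the set of \texorpdfstring{$\oneC$}{1-convex}-extensions}

Let $E\coloneqq\{T\subseteq N\mid 2\leq|T|\leq n-2\}$, so that $|E|=2^n-2n-2$. For $i\in N$ and $T\in E$, define three kinds of games by their values at non-empty $S$:
\[
r_0(S)\coloneqq\frac{s-1}{n-1},\qquad
r_i(S)\coloneqq\begin{cases}1,& i\in S,\ s\geq2,\\0,&\text{otherwise,}\end{cases}\qquad
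e_T(S)\coloneqq\begin{cases}-1,&S=T,\\0,&\text{otherwise.}\end{cases}
\]
They provide the coordinates announced in Section~\ref{sec:motivation}.

\begin{lemma}\label{lem:coordinates}
Let $n\geq3$. Every $w\in\Gamma^n$ has exactly one representation
\begin{equation}\label{eq:expansion}
w=z+\sum_{k=0}^n x_kr_k+\sum_{T\in E}\beta_Te_T
\end{equation}
with $z$ additive and $x_k,\beta_T\in\R$. Its coefficients are
\begin{equation}\label{eq:coefficients}
z_i=w(i),\quad x_0=(n-1)g(N),\quad x_i=\sigma_i,\quad \beta_T=\sigma_T\qquad(i\in N,\ T\in E).
\end{equation}
The game $w$ is 1-convex if and only if $x\geq0$ and $\beta\geq0$.
\end{lemma}

\begin{proof}
For $S=\{i\}$, equation~\eqref{eq:slack} reads
\begin{equation}\label{eq:b}
b_i=w(i)+g(N)+\sigma_i.
\end{equation}
Substituting this back into~\eqref{eq:slack} gives, for every non-empty $S$,
\[
w(S)=\sum_{i\in S}w(i)+(s-1)g(N)+\sum_{i\in S}\sigma_i-\sigma_S.
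\]
For $s\geq2$ this is~\eqref{eq:expansion} evaluated at $S$ with the coefficients~\eqref{eq:coefficients}, because then $\sigma_S=0$ unless $S\in E$. At $S=\{i\}$, both sides of~\eqref{eq:expansion} equal $w(i)$.

So the linear map $(z,x,\beta)\mapsto w$ given by~\eqref{eq:expansion} is onto $\Gamma^n$. Its domain has dimension $n+(n+1)+|E|=2^n-1=\dim\Gamma^n$, hence it is also injective.

Finally, 1-convexity means that $g(N)$ and all $\sigma_S$ are non-negative, and the slacks that do not occur in~\eqref{eq:coefficients} are zero.
\end{proof}

Now put
\[
v^k\coloneqq m+\Delta r_k\qquad(k=0,1,\dots,n).
\]
The games $v^1,\dots,v^n$ are those of~\cite[equation~(6)]{BC}. The game $v^0$ is the one missing there.

\begin{theorem}\label{thm:main}
A minimal incomplete game $(N,\Kmin,v)$ with $n\geq3$ has a $\oneC$-extension if and only if $\Delta\geq0$. In that case,
\begin{equation}\label{eq:main}
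\oneCv=\Big\{\sum_{k=0}^n\alpha_kv^k+\sum_{T\in E}\beta_Te_T\;\Big|\;\sum_{k=0}^n\alpha_k=1,\ \alpha\geq0,\ \beta\geq0\Big\}.
\end{equation}
The extreme games are exactly $v^0,\dots,v^n$, which are distinct if $\Delta>0$ and all equal to $m$ if $\Delta=0$. The extreme rays are exactly those spanned by the games $e_T$, $T\in E$.
\end{theorem}

\begin{proof}
The games $r_k$ and $e_T$ vanish on singletons, while $r_k(N)=1$ and $e_T(N)=0$. So the game~\eqref{eq:expansion} agrees with $v$ on $\Kmin$ if and only if $z=m$ and $x_0+\dots+x_n=\Delta$. By Lemma~\ref{lem:coordinates}, it is 1-convex if and only if $x\geq0$ and $\beta\geq0$.

These conditions can be met precisely when $\Delta\geq0$, and then~\eqref{eq:expansion} with $z=m$ is an affine bijection from $P_\Delta$ onto $\oneCv$. The admissible vectors $x$ are the vectors $\Delta\alpha$ with $\alpha\geq0$ and $\sum_k\alpha_k=1$, which gives~\eqref{eq:main}. The extreme points and rays of $P_\Delta$, listed in Subsection~\ref{subsec:convex}, correspond to the games $v^k$ and $e_T$.
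\end{proof}

This completes the proof of the description. The upper game of~\cite[Theorem~10]{BC}, which is a step of the argument there, is now a consequence.

\begin{corollary}\label{cor:upper}
If $n\geq3$ and $\Delta\geq0$, then $\overline v(S)=v(N)-\sum_{i\notin S}v(i)$ for every $S\notin\Kmin$.
\end{corollary}

\begin{proof}
The right-hand side equals $m(S)+\Delta$. This bounds $w(S)$ for every game $w$ in~\eqref{eq:main}, since $r_k\leq1$ and $e_T\leq0$. The bound is attained by $v^i$ for any $i\in S$.
\end{proof}

Let $F(v)$ be the set obtained by imposing $\alpha_0=0$ in~\eqref{eq:main}. Theorem~14 of~\cite{BC} asserts that $\oneCv=F(v)$. We can now say exactly what this set is.

\begin{corollary}\label{cor:face}
If $n\geq3$ and $\Delta\geq0$, then $F(v)=\{w\in\oneCv\mid b^w(N)=w(N)\}$. Moreover, $F(v)=\oneCv$ if and only if $\Delta=0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:coordinates}, a game $w$ written as in~\eqref{eq:main} has $(n-1)g^w(N)=\alpha_0\Delta$. If $\Delta>0$, this vanishes exactly when $\alpha_0=0$; in particular, $v^0\notin F(v)$. If $\Delta=0$, it always vanishes, and $F(v)=\oneCv$ because all the games $v^k$ coincide.
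\end{proof}

The discrepancy can be checked directly from the definition with three players.

\begin{example}
Let $n=3$, $v(1)=v(2)=v(3)=0$ and $v(N)=2$. Here $E=\emptyset$, and a completion of $v$ is a triple of values for the three pairs. It is 1-convex exactly when any two entries sum to at least $2$ and all three sum to at most $4$. The games $v^1,v^2,v^3$ are the triples $(2,2,0)$, $(2,0,2)$, $(0,2,2)$, so every member of $F(v)$ has sum $4$. The triple $v^0=(1,1,1)$ is 1-convex and has sum $3$.
\end{example}

The omission arises in the proof of~\cite[Theorem~13]{BC}. That proof perturbs a supposed extreme game by raising its value at $N\setminus i$ by $\varepsilon>0$ and lowering its value at $N\setminus j$ by $\varepsilon$. Since the singleton values are fixed, this lowers $\sigma_i$ by $\varepsilon$. At $v^0$ we have $\sigma_i=0$, so the perturbed game is not 1-convex.

\subsection{Values}\label{subsec:values}

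Bok and \v{C}ern\'{y} obtain \emph{average} values by evaluating a classical value at the centre of gravity of the extreme games. For their \emph{conic} values, a multiple of the centre of gravity of the games $e_T$ is added first. The correction moves the former centre, so we treat both its old and its new position. Let
\[
\tilde v\in\Big\{\frac1n\sum_{k=1}^nv^k,\ \frac1{n+1}\sum_{k=0}^nv^k\Big\},\qquad
\tilde e\coloneqq\frac1{|E|}\sum_{T\in E}e_T,
\]
with $\tilde e\coloneqq0$ if $E=\emptyset$. The \emph{average value} is $\tilde\zeta_i(v)\coloneqq v(i)+\Delta/n$. For complete games, this formula is known as the centre of the imputation set, or equal surplus division~\cite{DF}.

\begin{theorem}\label{thm:values}
Let $n\geq3$, $\Delta\geq0$ and $\gamma\in\R$, and put $w=\tilde v+\gamma\tilde e$ for either choice of $\tilde v$. Then $f(w)=\tilde\zeta(v)$ for each $f\in\{\tau,\eta,\phi\}$ that is defined at $w$. If $\gamma\geq0$, all three are defined at $w$.
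\end{theorem}

\begin{proof}
Adding an additive game $z$ to a game adds $z_i$ to every marginal contribution of player $i$ and leaves the gap function unchanged. It also translates the imputations by $z$ and preserves their excesses. Hence it preserves the domain of $f$ and translates $f$ by $z$. In particular, $f(w)=m+f(w-m)$.

The game $w-m$ is a linear combination of the symmetric games $r_0$, $\sum_{i\in N}r_i$ and $\sum_{T\in E}e_T$, and its value at $N$ is $\Delta$. By its definition, $f$ commutes with relabelling the players and distributes exactly the worth of $N$. Therefore $f_i(w-m)=\Delta/n$ for every $i$.

If $\gamma\geq0$, then $w$ is 1-convex by Theorem~\ref{thm:main}, so $\tau(w)$ is defined. The nucleolus is defined because $\tilde\zeta(v)$ is an imputation of $w$, and $\phi$ is defined everywhere.
\end{proof}

The same argument applies to $w=v$ when $n\leq2$ and $\Delta\geq0$, since $v-m$ is then symmetric.

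One more variant is considered in~\cite{BC}: the \emph{solidarity $\tau$-value}, which is the mean of the $\tau$-values of the extreme games. It can be read off from the coordinates.

\begin{corollary}\label{cor:tau}
Let $n\geq3$ and $\Delta\geq0$. A game $w$ written as in~\eqref{eq:main} has
\[
\tau_i(w)=v(i)+\Big(\alpha_i+\frac{\alpha_0}{n}\Big)\Delta\qquad(i\in N).
\]
The mean of $\tau(v^k)$, over either $1\leq k\leq n$ or $0\leq k\leq n$, equals $\tilde\zeta(v)$.
\end{corollary}

\begin{proof}
Equations~\eqref{eq:tau}, \eqref{eq:b} and~\eqref{eq:coefficients} give $\tau_i(w)=v(i)+x_i+x_0/n$, where $x=\Delta\alpha$. This is affine in $\alpha$, so the mean in question is $\tau(\tilde v)$, and Theorem~\ref{thm:values} applies.
\end{proof}

The case $\alpha_0=0$ of the displayed formula is~\cite[Lemma~21]{Cerny}. The corollary also shows that the expression $v(N)/n$, given for the solidarity $\tau$-value in~\cite[Theorem~15]{BC}, is correct only when all singletons have the same worth.

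\section{Conclusion}\label{sec:conclusion}

For $n\geq3$ and $\Delta\geq0$, the 1-convex extensions of a minimal incomplete game correspond to the ways of splitting $\Delta$ into $n+1$ non-negative parts and choosing a non-negative slack for each coalition in $E$. There is one part for each player and one for the gap of the grand coalition. The last part accounts for the extreme game absent from~\cite{BC}.

Neither the domain nor the formula of the average value changes, so the correction does not affect the axiomatisations in~\cite[Theorems~20 and~21]{BC}. We have not revisited these, nor the games with defined upper vector studied there. Since Lemma~\ref{lem:coordinates} does not depend on which coalitions are known, it may also be of use for other families $\K$.

\end{document}
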